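# HIGHER-ORDER DEGREE-CORRECTED RICCI CURVATURE AND THE SHARP THRESHOLD FOR LOCAL CURVATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network curvature is *diagonal-dominating* if it is larger on every within-community edge than on every between-community edge. The Degree-Corrected Ricci Curvature (DCRC) is known to have this property in balanced, two-parameter degree-corrected block models (DCBM) with average degree $d\gg\sqrt{n\log n}$. We go beyond both restrictions with curvatures that count paths of a fixed length $\ell$. For each even $\ell\ge4$, a normalized version is diagonal-dominating in every identifiable DCBM with non-negligible communities. When degrees are comparable, it only needs $d\ge C(n\log n)^{1/\ell}$. For symmetric models and every $\ell\ge2$, we find the exact threshold, including its constant. Above it, the order-$\ell$ DCRC succeeds. Below it, every function of the same neighborhood of an edge fails with probability tending to one. The case $\ell=2$ gives the sharp threshold of the original DCRC.

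## 1 INTRODUCTION

Discrete curvatures summarize the geometry of a network near an edge. Examples are the Forman (FRC, Forman, 2003), Ollivier (ORC, Ollivier, 2009), Balanced Forman (BFC, Topping et al., 2021) and Lower Ricci (LRC, Park & Li, 2025) curvatures. In community detection they are used to delete edges of low curvature (Sia et al., 2019). This is justified when the curvature is diagonal-dominating.

Our starting point is the DCRC paper (Anonymous, n.d.), which divides the number of common neighbors of two nodes by the product of their degrees. Its Corollary 1 and Theorem 3 give the diagonal-dominating property under the DCBM (Karrer & Newman, 2011) when labels are uniform, the community matrix has two parameters, and $d\gg\sqrt{n\log n}$. It also argues that any curvature needs degree $\sqrt n$. Kotharkar (2026) separates the two kinds of edges by Lin–Lu–Yau curvature in the balanced two-block stochastic block model (SBM), for $d\gg n^{2/3}(\log n)^{1/3}$. These results leave open whether one curvature can serve all DCBMs, and how sparse the network may be. Our contributions are:

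**Methodology.** We extend DCRC to a family $\mathrm{DCRC}_\ell$ and introduce a normalized version $\kappa_\ell$. Neither uses any model parameter.

**Theory.** Theorem 3 shows that $\kappa_\ell$ is diagonal-dominating for general community matrices and unequal communities, at arbitrarily small polynomial degree if $\ell$ is large. Theorem 4 gives the exact threshold of $\mathrm{DCRC}_\ell$ in symmetric models and shows that no equally local curvature improves even its constant. To our knowledge, this is the first sharp threshold that holds over all local curvatures.

Several ingredients have precedents. Longer cycles through an edge were used by Radicchi et al. (2004) and, in curvature, by Fesser et al. (2023). Leicht et al. (2006) divide walk counts by products of degrees. Self-avoiding paths were used for community detection by Massoulié (2014). Carpentier et al. (2025) use fixed-length paths at polynomial degree, with guarantees up to logarithmic factors in the SBM with many communities. Our normalization is related to the sphere comparison of Abbe & Sandon (2015) and the row normalization of Qin & Rohe (2013). Our concentration argument follows Spencer (1990), and Šileikis & Warnke (2022) prove converses to his results by the second moment method. The main new step is a lower bound for arbitrary functions of a neighborhood.

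All proofs are in the Appendix.

## 2 LIMITATIONS OF TRIANGLE-BASED CURVATURES

**Local curvatures.** Let $A$ be the adjacency matrix of a simple graph on $n$ nodes. Write $n_i$ for the degree of $i$ and $n_{ij}$ for the number of common neighbors of $i$ and $j$, so that $\mathrm{DCRC}(i,j)=n_{ij}/(n_in_j)$.

**Definition 1** (Range). *The $\ell$-view of an edge $(ij)$ is the subgraph formed by the edges $(uv)$ with*
$$\mathrm{dist}(u,\{i,j\})+\mathrm{dist}(v,\{i,j\})\le\ell-1,$$
*with $(ij)$ marked. A curvature of range $\ell$ is any real function of the isomorphism class of the $\ell$-view. The function may depend on $n$ and on the model parameters.*

FRC, LRC, DCRC and the Jaccard curvature have range 2. BFC has range 3, and ORC has range 4.

**Definition 2** (DCBM). *Node $i$ has a label $z_i\in\{1,\dots,K\}$ and a degree parameter $\theta_i\in(0,1)$. The matrix $P$ is symmetric and nonnegative with unit diagonal. The entries $A_{ij}$, $i<j$, are independent, with*
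$$\mathbb P(A_{ij}=1)=\Omega_{ij}:=\theta_i\theta_jP_{z_iz_j}.\tag{1}$$

We use (1) to define $\Omega_{ii}$ too. Let $\mathcal C_k\neq\emptyset$ be the $k$-th community and $D=\|\theta\|^2$. Let $G$ be diagonal with $G_{kk}=\sum_{i\in\mathcal C_k}\theta_i^2/D$, and put $\eta_k=K\sum_{i\in\mathcal C_k}\theta_i/\|\theta\|_1$.

**A motivating example.** Take three communities of sizes $4m,4m,9m$. Let $\theta_i^2=3q$ in the first two and $\theta_i^2=2q$ in the third, with $P_{12}=1/2$ and $P_{13}=P_{23}=0$. To leading order, every node has expected degree $18mq$. An edge between $\mathcal C_1$ and $\mathcal C_2$ and an edge inside $\mathcal C_3$ both have $36mq^2$ expected common neighbors.

**Proposition 1.** *In this model, suppose $q\to0$ and $nq\to\infty$. Every curvature of range 2 is diagonal-dominating with probability $o(1)$.*

The example satisfies the standing assumptions of the DCRC paper when $nq^2\gg\log n$. If $\mathcal C_3$ has size $18m$ instead, the population DCRC is $1/(9m)$ between $\mathcal C_1$ and $\mathcal C_2$ and only $1/(18m)$ inside $\mathcal C_3$. A guarantee for all DCBMs therefore needs a longer range.

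## 3 HIGHER-ORDER DEGREE-CORRECTED RICCI CURVATURE

Fix $\ell\ge2$. Let $N_\ell(i,j)$ count the walks $i=v_0,v_1,\dots,v_\ell=j$ whose interior nodes are distinct and different from $i,j$. For an edge $(ij)$, this is the number of $(\ell+1)$-cycles through it. For $\ell\ge3$, $N_\ell(i,i)$ is twice the number of $\ell$-cycles through $i$.

**Definition 3.** *Set*
$$\mathrm{DCRC}_\ell(i,j)=\frac{N_\ell(i,j)}{n_in_j},\qquad \kappa_\ell(i,j)=\frac{N_\ell(i,j)}{\sqrt{N_\ell(i,i)N_\ell(j,j)}}\quad(\ell\ge3),$$
*with value $0$ when a denominator vanishes.*

Both have range $\ell$, and $\mathrm{DCRC}_2=\mathrm{DCRC}$.

**3.1 Population analysis.** Define $\mathrm{DCRC}^*_\ell$ and $\kappa^*_\ell$ by replacing $N_\ell(i,j)$ with $(\Omega^\ell)_{ij}$ and $n_i$ with $n_i^*=\sum_v\Omega_{iv}$. Put
$$w_{ij}=\theta_i\theta_jD^{\ell-1},\qquad \Gamma=(PG)^{\ell-1}P.$$

**Theorem 1** (Population curvature). *If $z_i=k$ and $z_j=k'$, then $(\Omega^\ell)_{ij}=w_{ij}\Gamma_{kk'}$ and*
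$$\mathrm{DCRC}_\ell^*(i,j)=\frac{K^2D^{\ell-1}}{\|\theta\|_1^2}\cdot\frac{\Gamma_{kk'}}{(P\eta)_k(P\eta)_{k'}},\qquad \kappa^*_\ell(i,j)=\frac{\Gamma_{kk'}}{\sqrt{\Gamma_{kk}\Gamma_{k'k'}}}.$$
*If $\ell$ is even and the rows of $P$ are distinct, then $\kappa^*_\ell=1$ within communities and $\kappa_\ell^*<1$ between communities.*

Distinct rows are necessary, since two communities with equal rows can be merged without changing the model.

**3.2 Large-deviation bounds.** We use two conditions.

**Assumption 1.** *$K$ is fixed. For a constant $c_0>0$, the entries of $P$ are at most $1/c_0$, any two rows of $P$ are at distance at least $c_0$, and $\min_kG_{kk}\ge c_0$.*

**Assumption 2.** *For a constant $\varepsilon>0$, $\Delta:=\theta_{\min}D/\theta_{\max}\ge n^\varepsilon$.*

The matrix $P$ may be singular or indefinite, and $\theta_{\max}/\theta_{\min}$ may grow polynomially. For fixed $K$, both conditions follow from the assumptions of the DCRC paper. Its lower bound on $\lambda_{\min}(PGP)$ separates the rows. Its condition $\theta_{\min}^2D\gg\log n$ gives $\Delta^4\ge n(\theta_{\min}^2D)^3\ge n$.

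**Theorem 2.** *Suppose Assumptions 1–2 hold and $\theta_{\min}^2D^{\ell-1}\ge\log n$. For every $\delta>0$ there is a constant $C$ such that, with probability $1-O(n^{-\delta})$, for all $i,j$ (distinct if $\ell=2$),*
$$|N_\ell(i,j)-(\Omega^\ell)_{ij}|\le Cw_{ij}\Big(\sqrt{\frac{\log n}{w_{ij}}}+n^{-\varepsilon/9}\Big),\qquad \Big|\frac{n_i}{n_i^*}-1\Big|\le n^{-\varepsilon/3}.\tag{2}$$

**3.3 The diagonal-dominating property in general DCBMs.**

**Theorem 3** (Diagonal-dominating). *Let $\ell\ge4$ be even, and suppose Assumptions 1–2 hold. There are constants $C_*,g>0$, depending only on $K,c_0,\varepsilon,\ell$, such that if*
$$\theta_{\min}^2D^{\ell-1}\ge C_*\log n,\tag{3}$$
*then with probability $1-O(n^{-1})$, for all $i\ne j$,*
$$\kappa_\ell(i,j)\ge1-g\ \text{ if } z_i=z_j,\qquad \kappa_\ell(i,j)\le1-2g\ \text{ if }z_i\ne z_j.$$
*With the same probability, deleting the edges with $\kappa_\ell<1-g$ leaves a graph whose connected components are exactly the communities.*

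When the $\theta_i$ are comparable, $D$ has the order of the average degree $d$, and (3) reads $d\ge C(n\log n)^{1/\ell}$.

**3.4 The sharp threshold.** In some models, degrees alone reveal the labels. We therefore study optimality in symmetric models, where they do not.

**Assumption 3.**

- *$K\ge2$ and $P$ are fixed. The entries of $P$ are positive, and all its rows have the same sum $s$. With $R=P/s$, the diagonal entries of $KR^\ell$ all equal $a_1$, and its largest off-diagonal entry is $a_0<a_1$.*
- *The $\theta_i$ are deterministic, with $\theta_{\max}=O(\theta_{\min})$. For each $\xi>0$, at least $n^{1-o(1)}$ nodes have $\theta_i\le(1+\xi)\theta_{\min}$.*
- *The labels are independent and uniform.*

The second item holds almost surely if the $\theta_i$ are a common multiple of i.i.d. draws from a fixed law on a compact subset of $(0,\infty)$. From now on, $d=sD/K$; in the SBM this is asymptotically the expected degree. Let $I(x,a)=x\log(x/a)-x+a$, and define
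$$x_*=\frac{a_1-a_0}{\log(a_1/a_0)},\qquad J=I(x_*,a_0)=I(x_*,a_1),\qquad \tau_n=\frac{\theta_{\min}^2\,d^\ell}{D\log n}.$$
Here $a_0<x_*<a_1$. The number $J$ is the Chernoff information between two Poisson laws, a one-dimensional case of the divergence of Abbe & Sandon (2015).

**Theorem 4** (Sharp threshold). *Let $\ell\ge2$, and suppose Assumptions 2–3 hold.*

*(a) If $\liminf\tau_nJ>1+1/\ell$, then $\mathrm{DCRC}_\ell$ is diagonal-dominating with probability $1-o(1)$.*

*(b) If $\limsup\tau_nJ<1+1/\ell$, then every curvature of range $\ell$ is diagonal-dominating with probability $o(1)$.*

**Corollary 1.** *In Theorem 4, let all off-diagonal entries of $P$ equal $b\in(0,1)$, and put $\lambda=(1-b)/(1+(K-1)b)$. Then $a_1=1+(K-1)\lambda^\ell$ and $a_0=1-\lambda^\ell$. The critical degree for curvatures of range $\ell$ is*
$$d_\ell^*=\Big[\frac{1+1/\ell}{J}\cdot\frac{\|\theta\|^2}{n\theta_{\min}^2}\cdot n\log n\Big]^{1/\ell}.$$

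This follows from $R=\lambda I_K+(1-\lambda)\mathbf 1\mathbf 1'/K$. The middle factor equals one in the SBM and is the exact cost of degree heterogeneity.

**Remark.** For $\ell=2$, Theorem 4 proves the square-root barrier suggested in the DCRC paper and shows that DCRC attains it with the best constant. For $\ell\ge3$ the barrier disappears. Part (b) also shows that (3) is optimal for range $\ell$, up to the value of $C_*$.

## 4 DISCUSSION

The range of a curvature determines the sparsity it can tolerate. In symmetric models, a single degree-corrected path count already attains the limit. These limits concern local statistics: global algorithms recover the SBM exactly at logarithmic degree (Abbe & Sandon, 2015).

Three limitations remain. First, $\ell$ is fixed, so subpolynomial degrees are not covered. Second, the sharp constant requires Assumption 3; for general models we give only the sufficient condition (3). Third, the results are asymptotic. Since $J$ decays like $\lambda^{2\ell}$ in Corollary 1, the best range for a network of a given size needs empirical study.

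## A PROOFS

Positive constants $c,C$ may change from line to line, and "whp" means with probability $1-o(1)$. We use three standard facts.

- The total variation (TV) distance between $\mathrm{Bin}(m,q)$ and $\mathrm{Po}(mq)$ is at most $\min(q,mq^2)$ (Barbour & Hall, 1984).
- The squared Hellinger distance between $\mathrm{Po}(x)$ and $\mathrm{Po}(y)$ is at most $(\sqrt x-\sqrt y)^2\le|x-y|$.
- Squared Hellinger distance is subadditive over products, and TV distance tends to zero when it does.

### A.1 PROOF OF PROPOSITION 1

Fix an integer $M$ and let $m_0=\lceil q^{-2/3}\rceil=o(n)$. Take $2M$ disjoint blocks, each made of two halves of $m_0$ nodes. In $M$ blocks the halves lie in $\mathcal C_1$ and $\mathcal C_2$, and the other blocks lie in $\mathcal C_3$. Let $W$ be the union of the blocks.

In each block, scan the pairs between the halves until an edge is found. This succeeds whp, since $m_0^2q\to\infty$. Whp the endpoints of the chosen edges have no further neighbors in $W$, since $m_0q\to0$.

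The 2-view of a chosen edge is then determined by the numbers of nodes outside $W$ adjacent to both endpoints, to the first only, and to the second only. These triples are independent for different edges. Poisson approximation within each community costs $O(q)$ and gives independent Poisson counts. Their means are
$$36mq^2,\qquad 18mq-36mq^2,\qquad 18mq-36mq^2,$$
up to factors $1+O(m_0/n)$, for both kinds of edge. Removing these factors costs $O(qm_0^2/n)=o(1)$ in squared Hellinger distance.

The $2M$ curvatures are thus within TV distance $o(1)$ of an i.i.d. sample. For such a sample, $M$ specified values all exceed the others with probability at most $\binom{2M}{M}^{-1}$. Let $M\to\infty$. $\square$

### A.2 PROOF OF THEOREM 1

Summing over each interior node of a walk contributes a factor $DG$, so $(\Omega^\ell)_{ij}=w_{ij}\Gamma_{kk'}$. Also $n_i^*=K^{-1}\theta_i\|\theta\|_1(P\eta)_k$. This gives both formulas. Nonnegativity gives $\Gamma_{kk}\ge G_{kk}^{\ell-1}>0$.

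Let $S=G^{1/2}PG^{1/2}$, so that $\Gamma=G^{-1/2}S^\ell G^{-1/2}$. For even $\ell$, $\kappa_\ell^*$ is the cosine of the angle between $S^{\ell/2}e_k$ and $S^{\ell/2}e_{k'}$. If it equals one, then $S^{\ell/2}(e_k-ye_{k'})=0$ for some $y>0$. As $S$ is symmetric, $S(e_k-ye_{k'})=0$.

Hence row $k$ of $P$ is $y'$ times row $k'$, for some $y'>0$. The unit diagonal gives $1=y'P_{k'k}$ and $P_{kk'}=y'$. So $y'=1$, the rows are equal, and $k=k'$. $\square$

### A.3 PROOF OF THEOREM 2

For a set $T$ of node pairs, write $\Omega(T)=\prod_{uv\in T}\Omega_{uv}$. For a family $\mathcal F$ of $\ell$-element sets of pairs, let $X$ count the members whose pairs are all edges. Put
$$\mu=\mathbb EX,\qquad \beta=\max_{T\neq\emptyset}\ \sum_{\gamma\in\mathcal F,\ \gamma\supsetneq T}\Omega(\gamma\setminus T).$$
We identify paths with their edge sets. For $i=j$, each set corresponds to two walks, which affects only constants.

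**Lemma 1.** *Let $U$ be a set of $O(1)$ nodes. Consider the potential walks in the definition of $N_\ell(i,j)$ whose interior avoids $U$. The expected number present is $(\Omega^\ell)_{ij}+O(w_{ij}/\Delta)$, and $\beta=O(w_{ij}/\Delta)$.*

*Proof.* The entry $(\Omega^\ell)_{ij}$ is a sum over all $v_1,\dots,v_{\ell-1}$ of terms at most $C\theta_i\theta_j\prod_a\theta_{v_a}^2$. Forcing some $v_a$ to equal another one, or to lie in $U\cup\{i,j\}$, replaces a factor $D$ by $O(1)$. Since $D\ge\Delta$, the first claim follows.

For the second, fix the positions and orientations of the pairs of $T$ in the walk. There are $O(1)$ choices. Each free interior node contributes a factor $D$, each fixed one contributes at most $1$, and at least one is fixed. If $T$ contains neither end edge, the sum is therefore $O(w_{ij}/D)$.

If $T$ contains the first edge, the factor $\theta_i$ is lost. However, the initial run of edges of $T$ ends at an interior node, which contributes at most $\theta_{\max}$ in place of $D$. The net factor is $\theta_{\max}/(\theta_iD)\le1/\Delta$. The same applies to the last edge. If $T$ contains both, the two runs end at different interior positions because $T\ne\gamma$, and both factors are gained. $\square$

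**Lemma 2.** *Suppose $\beta(1+\mu)=O(n^{-c})$. For every $\delta>0$ there is a constant $M$ such that, for large $n$,*
$$\mathbb P(X\le x)\le e^{-(1-o(1))I(x,\mu)}\quad(0\le x\le\mu),\qquad \mathbb P(X\ge x+M)\le e^{-I(x,\mu)}+n^{-\delta}\quad(x\ge\mu).$$

*Proof.* Janson's inequality (Janson et al., 2000, Theorem 2.14) bounds the lower tail by $\exp(-I(x,\mu)\mu/\bar\Delta)$. Here $\bar\Delta$ is the sum of $\Omega(\gamma\cup\gamma')$ over ordered pairs of intersecting members, including $\gamma=\gamma'$. We have $\bar\Delta\le\mu(1+2^\ell\beta)$, which gives the first bound.

Call a present member *isolated* if it is disjoint from all other present members, and let $X_0$ count these. Then $\mathbb E\binom{X_0}{k}\le\mu^k/k!$, so $\mathbb Ey^{X_0}\le e^{(y-1)\mu}$ for $y\ge1$. Markov's inequality with $y=x/\mu$ gives $\mathbb P(X_0\ge x)\le e^{-I(x,\mu)}$.

Suppose $X-X_0>M:=(2\ell k)^\ell$ for a fixed $k$. We grow a set $T$ of edges from $\emptyset$ in $k$ steps.

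- If some present member meets $T$ without being contained in it, add that member.
- Otherwise, take a present non-isolated $\gamma\not\subseteq T$, which exists because $T$ contains at most $M$ members. Take also a present $\gamma'\ne\gamma$ that meets $\gamma$. Both are disjoint from $T$. Add both.

Given $T$, sum the probability of the new edges over all possible additions. The sum is at most $2^{|T|}\beta+2^\ell\mu\beta=O(n^{-c})$. Thus $\mathbb P(X-X_0>M)=O(n^{-ck})$, and we take $k>\delta/c$. $\square$

We now prove (2). We have $\mu=O(w_{ij})$, and the bias in Lemma 1 is negligible.

If $w_{ij}\le\Delta^{1/4}$, Lemma 2 applies. Since $I(x,\mu)\ge(x-\mu)^2/(2\max(x,\mu))$ and $w_{ij}\ge\log n$, we get $|X-\mu|\le C\sqrt{w_{ij}\log n}$ with probability $1-O(n^{-\delta-2})$.

If $w_{ij}>\Delta^{1/4}$, we use the inequality of Kim & Vu (2000). With $E'=\max(1,\beta)$ and $y>1$, it gives
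$$\mathbb P\Big(|X-\mu|>C_\ell\,y^\ell\sqrt{E'\max(\mu,E')}\Big)\le C_\ell\,e^{-y}n^{2(\ell-1)}.$$
For $y=C\log n$, the deviation is $O(w_{ij}\Delta^{-1/8}\log^\ell n)=O(w_{ij}n^{-\varepsilon/9})$.

Finally, $n_i^*\ge\theta_i\sum_{v\in\mathcal C_{z_i}}\theta_v\ge c_0\Delta$, so Chernoff's bound controls $n_i$. A union bound completes the proof. The same bounds on $|X-\mu|$ hold for any specified subfamily of the paths. $\square$

### A.4 PROOF OF THEOREM 3

The pairs $(P,G)$ allowed by Assumption 1 form a compact set. By Theorem 1, there is thus $g>0$ with $\kappa^*_\ell\le1-3g$ between communities. The entries of $\Gamma$ are bounded and $\Gamma_{kk}\ge c_0^{\ell-1}$. So Theorem 2 gives
$$\max_{i\ne j}|\kappa_\ell(i,j)-\kappa^*_\ell(i,j)|\le C(C_*^{-1/2}+n^{-\varepsilon/9})\le g$$
for large $C_*$ and $n$.

It remains to show that each community is connected. For distinct $i,j\in\mathcal C_k$, the number of paths of length $\ell$ between them inside $\mathcal C_k$ has mean $w_{ij}(G_{kk}^{\ell-1}-o(1))$, as in Lemma 1. By the last sentence of A.3, all these counts are positive with probability $1-O(n^{-1})$ when $C_*$ is large. $\square$

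### A.5 PROOF OF THEOREM 4(a)

**Setup for both parts.** Passing to subsequences, assume $\tau_n\to\tau\in[0,\infty]$. Put $p=\theta_{\min}^2\asymp d/n$. Assumption 2 gives $d\ge cn^\varepsilon$. Write $x\approx y$ for $x=(1+O(n^{-c}))y$.

Cover $[\theta_{\min},\theta_{\max}]$ by $O(n^{1/3})$ consecutive *bins* of length $\theta_{\min}n^{-1/3}$. Let $\vartheta_B$ be the left endpoint of bin $B$, and $\vartheta_u$ that of the bin containing $\theta_u$. The *type* of a node is its bin and label. Let $m_B$ and $m_{Bk}$ count the nodes in bin $B$ and of type $(B,k)$.

By Hoeffding's inequality, whp $|m_{Bk}-m_B/K|\le\sqrt{m_B}\log n$ for all $B,k$. We condition on such labels, so that edges are independent and
$$\sum_{B,k}\big(\sqrt{m_{Bk}}-\sqrt{m_B/K}\big)^2\le n^{1/3+o(1)},\qquad \sum_{B,k}|m_{Bk}-m_B/K|\le n^{2/3+o(1)}.\tag{4}$$
Consequently $G_{kk}\approx1/K$ and $\eta_k\approx1$. Assumption 1 holds, since $a_0<a_1$ forces distinct rows. Moreover,
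$$(\Omega^\ell)_{ij}\approx\mu_{ij}\,K(R^\ell)_{z_iz_j},\qquad\text{where } \mu_{ij}:=\theta_i\theta_jd^\ell/D\ge\tau_n\log n.\tag{5}$$
For small $\xi>0$, let $J_\xi=\min\{I(x_*+\xi,a_1),I(x_*-\xi,a_0)\}$. Then $J_\xi\uparrow J$ as $\xi\downarrow0$.

**Separation.** By Chernoff's bound, whp $n_i\approx\theta_i\|\theta\|_1s/K$ for all $i$. It therefore suffices to show that $N_\ell(i,j)/\mu_{ij}$ exceeds $x_*+\xi$ on all within-community edges and is below $x_*-\xi$ on all other edges. For $\tau=\infty$ this follows from Theorem 2.

For finite $\tau$, choose $\xi$ with $\tau J_\xi>1+1/\ell$. The function $I$ is homogeneous of degree one, and $I(x,a)$ decreases in $a$ for $a<x$. By (5) and Lemmas 1–2, a given pair violates its inequality with probability at most $n^{-\tau J_\xi+o(1)}+n^{-3}$. This event is independent of $A_{ij}$. Since $\sum_{i,j}\Omega_{ij}=O(nd)=n^{1+1/\ell+o(1)}$, the expected number of violating edges tends to zero. $\square$

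### A.6 PROOF OF THEOREM 4(b)

We tilt the views of the two kinds of edge to a common law. We then show that views typical of this law occur on both kinds of edge in the network.

Put $r=\lfloor\ell/2\rfloor$ and $t=\lfloor(\ell-1)/2\rfloor$. Since $\tau<\infty$,
$$d^\ell=O(n\log n),\qquad d^{\ell-1}/n=O(n^{-c}),\qquad d^r\le n^{1/2+o(1)}.\tag{6}$$

Fix a small $\xi>0$, and let $V_0=\{u:\vartheta_u\le(1+\xi)\theta_{\min}\}$. For $\sigma\in\{0,1\}$, fix labels $(k,k')$ with $K(R^\ell)_{kk'}=a_\sigma$; thus $k=k'$ exactly when $\sigma=1$. Let $\mathcal P_\sigma$ be the set of ordered pairs of distinct nodes of $V_0$ with these labels. By (4) and Assumption 3, $|\mathcal P_\sigma|=n^{2-o(1)}$. Also, the bins of a uniform pair from $\mathcal P_0$ and from $\mathcal P_1$ have laws at TV distance $o(1)$.

**Exploration.** Choose $(i,j)$ uniformly from $\mathcal P_\sigma$ and condition on $A_{ij}=1$. Reveal the view in steps $a=0,\dots,t$. In step $a$, let $L$ be the nodes at distance $a$ from $\{i,j\}$, and $U$ those at distance at most $a$. A *full step* reveals the pairs inside $L$ and, for every $v\notin U$, the set $S_v$ of its neighbors in $L$. All steps are full, except that for odd $\ell$ step $t$ reveals only the pairs inside $L$. The edges found are exactly those of the view. Let $\mathbb P_\sigma$ be the law of this exploration.

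Call the exploration *regular* if the edges found before step $t$, other than $(ij)$, form two disjoint trees rooted at $i$ and $j$, with at most $C_1d^a$ nodes at each depth $a\le t$. Here $C_1$ is a large constant. Let $L_i,L_j$ be the sets of depth-$t$ nodes of these trees, called *leaves*. A *link* between leaves $u,u'$ is an edge $(uu')$ if $\ell$ is odd, and a node $v$ with $S_v=\{u,u'\}$ if $\ell$ is even. A link is *crossing* if it joins $L_i$ to $L_j$. Let $Y$ be the number of crossing links.

**Tilting.** Step $t$ consists of independent trials: the pairs inside $L$ and, for even $\ell$, the sets $S_v$. In a regular exploration, trial $x$ yields a crossing link with some probability $q_x=O(n^{-c})$. Put $\rho=x_*/a_\sigma$. Define $\mathbb Q_\sigma$ by changing step $t$ of regular explorations only. In trial $x$, multiply the probability of each crossing link by $\rho$, and that of every other outcome by $(1-\rho q_x)/(1-q_x)$.

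**Lemma 3.** *(i) The laws of the isomorphism class of the view under $\mathbb Q_0$ and $\mathbb Q_1$ are at TV distance $o(1)$.*

*(ii) Under $\mathbb Q_\sigma$, whp the exploration is regular, $\sum_xq_x=a_\sigma\mu_{ij}+o(1)$, and $N_\ell(i,j)=Y=x_*\mu_{ij}+o(\log n)$.*

*Proof. Step 1: approximation of a full step.* Suppose $|U|=O(d^{r-1})$, and put $q=|L|p\le n^{-1/2+o(1)}$. Whp no new edge lies inside $L$, since $|L|^2p=O(d^{2r-1}/n)$. Let $\rho_{uu'}=\rho$ for crossing pairs in step $t$, and $\rho_{uu'}=1$ otherwise. We make three replacements.

First, for $v$ of type $(B,k)$, replace the law of $S_v$ by the law with
$$\mathbb P(\{u\})=\vartheta_u\vartheta_BP_{z_uk},\qquad \mathbb P(\{u,u'\})=\rho_{uu'}\vartheta_u\vartheta_{u'}\vartheta_B^2P_{z_uk}P_{z_{u'}k},$$
and all remaining mass on $\emptyset$. The displayed probabilities differ from the true ones by factors $1+O(n^{-1/3})$, and larger sets had mass $O(q^3)$. The total squared Hellinger cost is $O(nq\cdot n^{-2/3}+nq^3)=o(1)$.

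Second, within each type, replace the binomial number of nodes with $S_v\ne\emptyset$ by a Poisson number with the same mean. The total TV cost is $O(n^{1/3}q)=o(1)$. The numbers of nodes with a given type and a given nonempty $S_v$ are now independent Poisson variables.

Third, in their means, replace the number of nodes of type $(B,k)$ outside $U$ by $m_B/K$. By (4) and (6), the squared Hellinger cost is $O(q)(|U|+n^{1/3+o(1)})=o(1)$.

These bounds are uniform over the earlier history. In a step $a<t$ with $|L|=O(d^a)$, whp no $S_v$ has two elements, because $nq^2=O(d^{2t}/n)=o(1)$.

*Step 2: an ideal model.* Starting from the types of $i$ and $j$, generate the following.

- Two independent branching trees of depth $t$, in which a node $u$ has independent $\mathrm{Po}(\vartheta_u\vartheta_BP_{z_uk}m_B/K)$ numbers of children of the types $(B,k)$.
- Independent Poisson numbers of links between the pairs of distinct leaves, with means
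$$\nu_{uu'}=\rho_{uu'}\,\vartheta_u\vartheta_{u'}\,d^{\ell-2t}D^{-1}\,K(R^{\ell-2t})_{z_uz_{u'}}.$$
- For even $\ell$, an independent $\mathrm{Po}(\vartheta_u\,s\sum_B\vartheta_Bm_B/K)$ number of pendant neighbors at each leaf $u$.

Let $\mathcal T$ be the event that every node $u$ of depth less than $t$ has $\Theta(d)$ children, and that for each $k$ the sum of $\vartheta$ over its children with label $k$ is $\approx\vartheta_udR_{z_uk}$. Since $d\ge cn^\varepsilon$ and $P$ is positive, Chernoff's bound and a union bound at each depth show that $\mathcal T$ holds whp. On $\mathcal T$, induction on the depth gives
$$\sum_{u\in L_v,\ z_u=k}\vartheta_u\approx\theta_vd^t(R^t)_{z_vk},\qquad v\in\{i,j\}.$$
Hence
$$\sum_{\text{crossing}}\nu_{uu'}\approx x_*\mu_{ij},\qquad \sum_{\text{all}}\nu_{uu'}\approx x_*\mu_{ij}+\tfrac{a_1}2(\mu_{ii}+\mu_{jj})\mathbf 1_{\{t\ge1\}}=O(\log n).\tag{7}$$
In the second sum, the omitted terms $u=u'$ form a fraction $O(d^{-t})$ when $t\ge1$.

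The event $\mathcal T$ supplies the size bounds needed to apply Step 1 at each depth. In step $t$, the link means from Step 1 (even $\ell$) or the tilted edge probabilities (odd $\ell$) are $\approx\nu_{uu'}$. By (7), replacing these counts by $\mathrm{Po}(\nu_{uu'})$ costs $o(1)$. So the exploration under $\mathbb Q_\sigma$ can be coupled to agree whp with the ideal model.

In that model, a path of length $\ell$ from $i$ to $j$ must descend one tree, use one crossing link, and ascend the other tree. Thus $N_\ell(i,j)=Y$. Now (7) and Chebyshev's inequality give (ii).

*Step 3: erasing the labels.* Call the two trees, with bins kept and labels erased, the *shape*. Since $P$ has constant row sums, the law of the shape given the root bins does not depend on $\sigma$. Given the shape, labels propagate down the trees with transition matrix $R$, and the pendant counts are independent of labels and links. If $t=0$, then $\nu_{ij}=x_*\vartheta_i\vartheta_jd^2/D$ does not depend on $\sigma$, and (i) follows.

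Let $t\ge1$. A *branch* is the subtree of a child of a root. Define
$$\bar\nu_{uu'}=\vartheta_u\vartheta_{u'}d^{\ell-2t}D^{-1}\times\begin{cases}x_*&\text{for crossing pairs},\\ a_1&\text{otherwise.}\end{cases}$$
This depends on the shape but not on $\sigma$. Given the shape, labels in different branches are independent. So $\mathbb E[\nu_{uu'}\mid\text{shape}]=\bar\nu_{uu'}$ for leaves in different branches, because $R^tR^{\ell-2t}R^t=R^\ell$. On $\mathcal T$, the sum of the $\bar\nu_{uu'}$ also satisfies (7), so $\sum\nu=\sum\bar\nu+o(1)$.

On $\mathcal T$ there are $O(d)$ branches with $O(d^{t-1})$ leaves each, and $\nu_{uu'}=O(d^{\ell-2t}/n)$. The probability that some branch contains two link ends is therefore
$$O\big(d^{\ell-1}/n+d\,(d^{\ell-1}/n)^2\big)=O(\log^2n/d)=o(1).$$
For a link configuration $y$ whose ends all lie in different branches, independence gives
$$\mathbb P(\text{links}=y,\ \mathcal T\mid\text{shape})=\mathbb E\Big[\mathbf 1_{\mathcal T}\,e^{-\sum\nu}\prod_{uu'\in y}\nu_{uu'}\ \Big|\ \text{shape}\Big]\le(1+o(1))\,e^{-\sum\bar\nu}\prod_{uu'\in y}\bar\nu_{uu'}.$$
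After discarding mass $o(1)$, the joint law of shape and links is thus at most $1+o(1)$ times the law with independent $\mathrm{Po}(\bar\nu_{uu'})$ links. The two laws are therefore at TV distance $o(1)$. Given the root bins, the second does not depend on $\sigma$. This proves (i). $\square$

**First moment.** Let $F$ be a curvature of range $\ell$, and let $f$ be a median of $F$ under $\mathbb Q_1$. By Lemma 3(i),
$$\mathbb Q_1(F\le f)\ge\tfrac12,\qquad \mathbb Q_0(F\ge f)\ge\tfrac12-o(1).$$
For $(i,j)\in\mathcal P_\sigma$, let $E_{ij}$ be the event that all of the following hold:

- $A_{ij}=1$, and the exploration from $(i,j)$ is regular;
- $F(i,j)\le f$ if $\sigma=1$, and $F(i,j)\ge f$ if $\sigma=0$;
- if $\tau>0$, then $|N_\ell(i,j)-x_*\mu_{ij}|\le\xi\mu_{ij}$.

Let $Z_\sigma=\sum_{\mathcal P_\sigma}\mathbf 1_{E_{ij}}$. If $Z_0$ and $Z_1$ are both positive, then $F$ is not diagonal-dominating. On the event in Lemma 3(ii),
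$$\log\frac{d\mathbb Q_\sigma}{d\mathbb P_\sigma}=Y\log\rho-(\rho-1)\sum_xq_x+o(1)=\mu_{ij}I(x_*,a_\sigma)+o(\log n).$$
Here $I(x_*,a_\sigma)=J$, and $\mu_{ij}\le((1+\xi)^2\tau+o(1))\log n$ on $\mathcal P_\sigma$. Hence
$$\mathbb EZ_\sigma\ge nd\cdot n^{-(1+\xi)^2\tau J-o(1)}.\tag{8}$$
This tends to infinity for small $\xi$. That is clear if $\tau=0$; otherwise, use $nd=n^{1+1/\ell+o(1)}$ and $\tau J<1+1/\ell$.

**Second moment: distant edges.** Specifying a view, with its node names, prescribes exactly the pairs revealed by its exploration. Consider two regular views that can occur together with their marked edges at distance at least $\ell$. A pair revealed by both must join a node of depth at most $r-1$ in one view to such a node in the other, and it must be a non-edge. There are $O(d^{2r-2})$ such pairs.

The joint probability of the two views is therefore the product of their probabilities times $\exp(O(d^{2r-2}p))$. This factor is $1+o(1)$ by (6). Distant edges thus contribute at most $(1+o(1))(\mathbb EZ_\sigma)^2$ to $\mathbb EZ_\sigma^2$. Coinciding edges contribute at most $2\mathbb EZ_\sigma$.

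**Second moment: nearby edges.** Distinct edges $e,e'$ at distance less than $\ell$ are the end edges of a path $\pi$ with at most $\ell+1$ edges. By (6), the expected number of such paths is
$$O(nd^{\ell+1})=O\big((nd)^2\log n/d\big).\tag{9}$$

Let $\mathcal G$ be the event that $N_m(u,v)\le C$ for all $u\ne v$ and $1\le m<\ell$. For $2\le m<\ell$, these counts have mean $O(d^m/n)=O(n^{-c})$. Lemmas 1–2, applied with length $m$, give $\mathbb P(\mathcal G^c)\le n^{-5}$ for large $C$. So $\mathcal G^c$ contributes $o(1)$ to $\mathbb EZ_\sigma^2$. We claim that
$$\mathbb P(E_e\cap E_{e'}\cap\mathcal G\mid\pi\text{ present})\le n^{-2\tau J_\xi+o(1)}.\tag{10}$$

This is trivial if $\tau=0$, so let $\tau>0$. Let $X$ count the paths of length $\ell$ that join the ends of $e$ or the ends of $e'$, and whose interior avoids the nodes of $\pi$. Each edge of such a path has an endpoint outside $\pi$, so $X$ is independent of the presence of $\pi$.

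Any omitted path splits at a node of $\pi$ into two shorter paths. On $\mathcal G$ there are thus only $O(1)$ omitted paths. The event in (10) therefore implies
$$|X-x_*(\mu_e+\mu_{e'})|\le\xi(\mu_e+\mu_{e'})+O(1).$$
By Lemma 1 and (5), the family counted by $X$ has mean $(a_\sigma+o(1))(\mu_e+\mu_{e'})$ and $\beta=O(\log n/\Delta)$. Apply Lemma 2 with $\delta=4$, using the lower tail for $\sigma=1$ and the upper tail for $\sigma=0$. Since $\mu_e+\mu_{e'}\ge2\tau_n\log n$ and $2\tau J_\xi<3$, we obtain (10).

By (8)–(10), the contribution of nearby edges, divided by $(\mathbb EZ_\sigma)^2$, is at most
$$d^{-1}\,n^{2\tau[(1+\xi)^2J-J_\xi]+o(1)}.$$
As $d\ge cn^\varepsilon$, this tends to zero when $\xi$ is small enough. Hence $\mathbb EZ_\sigma^2=(1+o(1))(\mathbb EZ_\sigma)^2$. By Chebyshev's inequality, $Z_0$ and $Z_1$ are both positive whp. $\square$
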